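# Minimax limits for correcting selection bias in case-count data with smooth testing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-selected testing biases case counts, and the standard remedy is to estimate testing propensities from auxiliary random samples. We determine the order of the smallest error that any correction can achieve in a Poisson model with finitely many strata and known test error rates. Stratum shares are bounded away from zero and uniformly rough of non-integer order $\alpha$. Testing rates are unknown, may depend on infection status, and are $\beta$-Hölder in time. If $\beta\le\alpha$, case counts do not improve on the rate of the random sample alone. If $\beta>\alpha$, they determine prevalence with no random sample. From on the order of $N$ tests, the minimax error for current prevalence is then of order $N^{-\alpha/(2\alpha+1)}+N^{-r}$, where

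$$\frac1r=\frac{2\alpha}{\beta-\alpha}+\max\Big\{2+\frac1\beta,\ 1+\frac1{2\beta}+\frac1{2(\beta-\alpha)}\Big\}.$$

For sufficiently large $\beta$, this is the rate of $N$ random tests. We also obtain the rate for every auxiliary sample size up to $N$ and, when $\alpha>1$, for the epidemic growth rate. The estimators take $\alpha$ and $\beta$ as known.

## 1. Introduction

Health departments record millions of diagnostic tests, but the people tested are not a random sample. Dempsey (2023) showed that modest self-selection can leave test positivity with an effective sample size in the hundreds. He argued that case counts alone cannot resolve this problem. His remedy estimates time-varying testing propensities from repeated random samples, smoothing over time to make up for their scarcity.

Our first goal is to find how much any procedure can gain from this smoothness. We prove lower bounds in terms of both the number of self-selected tests and the size of the random sample. They apply to weighting, doubly robust and model-based estimators alike, provided these use only the two data streams.

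Our second goal is to attain the bounds. This requires information that lies in the case counts themselves. Suppose infected and uninfected people are tested at rates $f_1(t)$ and $f_0(t)$. The two groups make up the whole population, so their test intensities satisfy

$$\lambda_0(t)=f_0(t)-\frac{\lambda_1(t)}{M(t)},\qquad M=f_1/f_0 .$$

If prevalence fluctuates faster than the testing rates, every $M$ additional tests of infected people come with one fewer test of an uninfected person. A regression on short time scales therefore estimates the selection bias $M$.

For example, let prevalence have roughness $1/2$ and let the testing rates be Lipschitz. Then $N$ self-selected tests are worth on the order of $N^{4/5}$ random tests, and no more. An auxiliary sample improves the rate exactly when its size is of larger order than $N^{3/5}$. If the testing rates have Lipschitz derivatives, the effective sample size is of order $N$.

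**Remark 1 (Scope).** The results are asymptotic, with prevalence bounded away from zero. The positive results need the epidemic to be rougher than testing behavior. They do not cover a deterministic SEIR curve with constant parameters.

### 1.1 Related work

Meng (2018) quantified the effective sample size of a self-selected mean. Dempsey (2023) developed this analysis for imperfect tests and extended the estimator of Chen, Li and Wu (2020) over time. Nicholson et al. (2022) also debias case counts with random surveys. Without a survey, Manski and Molinari (2021) and Stoye (2022) give bounds on prevalence that do not shrink to a point.

When testing rates are constant, time is a nonresponse instrument in the sense of d'Haultfœuille (2010) and Wang, Shao and Kim (2014). Identification in that case is known, and Bücker (2026) studies its failure as the instrument weakens. Change-in-ratio methods in ecology use related restrictions (Udevitz and Pollock, 1995). Here time affects every testing rate nonparametrically, so the exclusion restriction fails.

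The closest mathematical work concerns spatial confounding, and we borrow its idea that a rough regressor can be separated from a smooth confounder (Paciorek, 2010). Datta and Stein (2025) characterize consistent estimability of a constant slope between Gaussian fields. They allow measurement error and use local averaging and differencing. Huang (2026) gives minimax rates for a constant effect with known spectra, in terms of the number of resolved modes. Our slope is an unknown function, our regressor is seen only through counts, and our smooth term may depend arbitrarily on the regressor. To our knowledge, the minimax rate for this problem and its elbow are new.

Several tools are also borrowed. The roughness condition is a form of self-similarity, as in Giné and Nickl (2010). The estimator uses split-sample instruments (Angrist and Krueger, 1995). The lower bound places random signs on small cells within a larger window, following the strategy of Robins et al. (2009) and Kennedy et al. (2024).

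## 2. Testing data and model

### 2.1 Case counts and random samples

Time runs over $[-1,1]$. The population has strata $k=0,\dots,d$ with shares $p_k(t)$ summing to one, and we write $p=(p_1,\dots,p_d)$. A stratum specifies infection status and any discrete covariates. The infected strata form a set $S$, with $1\in S$ and $0\notin S$. Prevalence is $\bar Y(t)=\sum_{k\in S}p_k(t)$. The targets are

$$\tau_0=\bar Y(0),\qquad \tau_1=\bar Y'(0)/\bar Y(0).$$

The growth rate $\tau_1$ is the usual input to approximations of the effective reproduction number.

Stratum $k$ has an unknown testing rate $f_k(t)$. Its self-selected tests form a Poisson process with intensity $N\lambda_k$, where $\lambda_k=f_kp_k$. Its randomly sampled tests form a Poisson process with intensity $np_k$, where $0\le n\le N$. All these processes are independent. Our lower bounds also cover surveys that record only covariates, since such surveys contain less information.

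### 2.2 Imperfect testing

Each test from stratum $k$ is independently recorded as $k'$ with probability $A_{k'k}$. The matrix $A$ is known and invertible. With two strata, it suffices that the false positive and false negative rates sum to less than one.

Let $(T_i,K_i)$ be the times and recorded labels of the self-selected tests. For a bounded function $u$,

$$\frac1N\sum_i u(T_i)(A^{-1})_{kK_i}\quad\text{has mean }\int u\lambda_k\text{ and variance at most }\frac CN\int u^2. \tag{2.1}$$

This is the correction of Rogan and Gladen (1978). The same statement holds for the random sample, with $(n,p_k)$ in place of $(N,\lambda_k)$.

### 2.3 Smoothness and roughness

For $\gamma>0$ and $l=\lceil\gamma\rceil-1$, define

$$\|u\|_\gamma=\max_{i\le l}\|u^{(i)}\|_\infty+\sup_{t\ne t'}\frac{|u^{(l)}(t)-u^{(l)}(t')|}{|t-t'|^{\gamma-l}}.$$

For vector functions, take the maximum over coordinates. Let $\operatorname{osc}_l(u;I)$ be the uniform distance on $I$ from $u$ to the polynomials of degree at most $l$.

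Fix a non-integer $\alpha>0$ and any $\beta>0$. Put $m=\lfloor\alpha\rfloor$ and $\ell=\lceil\beta\rceil-1$. A curve $g:[-1,1]\to\mathbb R^d$ is **$\alpha$-rough** if

$$\|g\|_\alpha\le L\quad\text{and}\quad \operatorname{osc}_m(e^\top g;I)\ge\kappa|I|^\alpha \tag{2.2}$$

for every interval $I$ and unit vector $e$. For $d=1$ and $\alpha<1$, this says that the range of $g$ over $I$ is of order $|I|^\alpha$.

The parameter space $\Theta$ consists of all $(p,f)$ such that $p$ is $\alpha$-rough and

$$p_k\ge\eta,\qquad f_k\ge1/L,\qquad\|f_k\|_\beta\le L\qquad(k=0,\dots,d).$$

Here $L\ge2$, $0<\eta\le1/(2d+2)$ and $0<\kappa\le\kappa_0(\alpha,d)$ are fixed, with $\kappa_0$ from Lemma C.1. No independence between $p$ and $f$ is assumed. Constants may depend on $(\alpha,\beta,d,L,\eta,\kappa,A)$, all of which are known.

## 3. Limits of case-count analysis

### 3.1 The minimax error

Let

$$\mathcal R_\nu(N,n)=\inf_{\hat\tau}\sup_\Theta\{E(\hat\tau-\tau_\nu)^2\}^{1/2}.$$

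For $\beta>\alpha$, set $r=\min(r_1,r_2)$, where

$$\frac1{r_1}=2+\frac1\beta+\frac{2\alpha}{\beta-\alpha},\qquad \frac2{r_2}=2+\frac1\beta+\frac{4\alpha+1}{\beta-\alpha}. \tag{3.1}$$

**Theorem 3.1 (Minimax rates).** *Let $\nu\in\{0,1\}$ with $\nu<\alpha$. The following hold for all sufficiently large $N$, uniformly over $0\le n\le N$.*

*(a) If $\beta\le\alpha$, then*

$$\mathcal R_\nu(N,n)\asymp(1+n)^{-\frac{\alpha-\nu}{2\alpha+1}}.$$

*(b) If $\beta>\alpha$, then*

$$\mathcal R_\nu(N,n)\asymp N^{-\frac{\alpha-\nu}{2\alpha+1}}+\Big[\min\big\{N^{-r},\,n^{-\frac\beta{2\beta+1}}\big\}\Big]^{1-\nu/\beta},$$

*where the minimum is $N^{-r}$ if $n=0$.*

*The upper bounds use only data collected before time $0$. The lower bounds hold even with perfect tests and data from all of $[-1,1]$.*

See Appendix B for the upper bounds and Appendix C for the lower bounds. In particular, case counts alone permit uniformly consistent estimation over $\Theta$ if and only if $\beta>\alpha$.

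The first term in (b) is the error that would remain under random testing. The second is the cost of learning the selection mechanism from whichever data stream reveals it faster.

### 3.2 Why there is an elbow

The following calculation guides both proofs. A change of size $\varepsilon$ in $M$ can be confined to a window of length $h=\varepsilon^{1/\beta}$. A compensating change in $f_0$ can hide its effect on all time scales above $\delta=\varepsilon^{1/(\beta-\alpha)}$. The remaining evidence lies in $h/\delta$ cells, each with squared signal-to-noise ratio $s=N\delta^{2\alpha+1}$.

When $s\ge1$, the fluctuation of prevalence within a cell is visible, and the cell contributes information of order $\varepsilon^2s$. When $s<1$, even the sign of that fluctuation is uncertain, and the contribution falls to $\varepsilon^2s^2$. The total is

$$\frac h\delta\,\varepsilon^2\min(s,s^2)=\min\big\{N\varepsilon^{1/r_1},\,(N\varepsilon^{1/r_2})^2\big\}, \tag{3.2}$$

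which equals one at $\varepsilon=N^{-r}$.

The second regime occurs when $\beta-\alpha<\beta/(2\beta+1)$. There the optimal estimator pools fluctuations that are individually too weak to detect.

### 3.3 Effective sample size

Random testing at intensity $n$ has minimax prevalence error of order $n^{-\alpha/(2\alpha+1)}$. We therefore define the effective sample size of the case counts by $n_{\rm eff}^{-\alpha/(2\alpha+1)}=\mathcal R_0(N,0)$. Theorem 3.1 gives the following.

**Corollary 3.2.** *If $\beta\le\alpha$, then $n_{\rm eff}\asymp1$. If $\beta>\alpha$, then*

$$n_{\rm eff}\asymp N^{\min\{1,\ r(2+1/\alpha)\}}.$$

*In the latter case, a sample with $n\le N$ gives $\mathcal R_0(N,n)/\mathcal R_0(N,0)\to0$ if and only if $r<\alpha/(2\alpha+1)$ and $n/N^{r(2+1/\beta)}\to\infty$.*

| $\beta$ | Error from case counts alone | $n_{\rm eff}$ | A random sample improves the rate when |
|---|---|---|---|
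| $\le1/2$ | $1$ | $1$ | $n\to\infty$ |
| $3/4$ | $N^{-3/23}$ | $N^{12/23}$ | $n\gg N^{10/23}$ |
| $1$ | $N^{-1/5}$ | $N^{4/5}$ | $n\gg N^{3/5}$ |
| $\ge(3+\sqrt5)/4$ | $N^{-1/4}$ | $N$ | never, for $n\le N$ |

*Table 1. Orders of magnitude for prevalence when $\alpha=1/2$. The second row lies in the weak-signal regime.*

## 4. Rate-optimal prevalence estimation

Throughout this section $\beta>\alpha$.

### 4.1 Selection propensities from case counts alone

Put $\lambda=(\lambda_1,\dots,\lambda_d)$, $a=f_0$ and $b_k=f_0/f_k$. Since the shares sum to one,

$$\lambda_0=a-b^\top\lambda,\qquad \bar Y=\frac{\sum_{k\in S}b_k\lambda_k}{\lambda_0+b^\top\lambda}. \tag{4.1}$$

It remains to estimate the varying coefficient $b$. Set

$$\varepsilon=N^{-r},\qquad\delta=\varepsilon^{1/(\beta-\alpha)},\qquad J=\lfloor\varepsilon^{1/\beta}/\delta\rfloor,\qquad h=J\delta .$$

Then $J\to\infty$ and $h\asymp\varepsilon^{1/\beta}$. Divide $[-h,0)$ into cells $I_j=[t_j,t_j+\delta)$, where $t_j=-j\delta$ and $1\le j\le J$.

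Let $\psi_q$ be the orthonormal Legendre polynomial of degree $q$ on $[0,1]$. For $2\ell<q\le Q$, with $Q$ a constant chosen in Lemma 4.2, define

$$\langle u\rangle_{jq}=\int_0^1u(t_j+\delta x)\psi_q(x)\,dx .$$

These filters annihilate polynomials of degree at most $2\ell$. With $U(x)=(1,x,\dots,x^\ell)^\top$, put

$$z_{jq}=\langle U(t/h)\otimes\lambda(t)\rangle_{jq},\qquad y_{jq}=-\langle\lambda_0\rangle_{jq},$$

$$G=\frac1{J\delta^{2\alpha}}\sum_{j,q}z_{jq}z_{jq}^\top,\qquad V=\frac1{J\delta^{2\alpha}}\sum_{j,q}z_{jq}y_{jq}.$$

Assign each self-selected test to one of two halves by a fair coin. The halves are independent Poisson processes. Use (2.1), with $N/2$, to estimate $z_{jq}$ and $y_{jq}$ in each half. Then set

$$\hat G=\frac1{J\delta^{2\alpha}}\sum_{j,q}\hat z^{(1)}_{jq}\hat z^{(2)\top}_{jq},\qquad \hat V=\frac1{J\delta^{2\alpha}}\sum_{j,q}\hat z^{(1)}_{jq}\hat y^{(2)}_{jq},\qquad\hat\theta=\hat G^{-1}\hat V, \tag{4.2}$$

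with $\hat\theta=0$ if $\hat G$ is singular. This estimates the vector $\theta$ that stacks $h^ib^{(i)}(0)/i!$ for $0\le i\le\ell$.

Write $\omega_j=\max_{1\le k\le d}\operatorname{osc}_\ell(\lambda_k;I_j)$.

**Lemma 4.1 (Error of the split-sample estimator).** *Suppose all intensities $\lambda_k$ are bounded by $C_0$, and $\lambda_0=a-b^\top\lambda$ with $\|a\|_\beta,\|b\|_\beta\le C_0$. Suppose also that*

$$J^{-1}\sum_j\omega_j^2\le C_0\delta^{2\alpha},\qquad G\succeq C_0^{-1}\mathrm{Id}. \tag{4.3}$$

*Then $E\min(1,|\hat\theta-\theta|^2)\le CN^{-2r}$, where $C$ may also depend on $C_0$ and $Q$.*

**Lemma 4.2 (Roughness implies (4.3)).** *Let $\lambda(t)=\Phi(f(t),g(t))$, where $g$ is $\alpha$-rough, $\|f\|_\beta\le L$, and $(f,g)$ takes values in a fixed compact convex set. Suppose $\Phi$ is a fixed $C^\infty$ map near that set, with $\partial_g\Phi$ invertible on it. Then there are constants $Q$ and $C_0$ such that (4.3) holds for large $N$, uniformly in $(f,g)$.*

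For $\Theta$ we apply this with $g=p$ and $\Phi_k(f,p)=f_kp_k$.

### 4.2 Selection propensities from a random sample

The weights $w_k=1/f_k$ satisfy $p_k=w_k\lambda_k$. They can be estimated by matching local moments of the two data streams. This is a local polynomial analogue of the kernel-smoothed estimating equations of Dempsey (2023), and its analysis is standard.

**Lemma 4.3.** *For $1\le n\le N$ and $\nu\in\{0,1\}$ with $\nu<\beta$, there is an estimator of $w_k^{(\nu)}(0)$ with root mean square error at most $Cn^{-(\beta-\nu)/(2\beta+1)}$ over $\Theta$.*

See Appendix B for the proofs of these three lemmas.

## 5. Two surveillance settings

### 5.1 Fixed testing capacity

The illustrations in Dempsey (2023) hold total testing volume fixed. With one population of infected and uninfected people, the data then reveal only the infected fraction $x(t)$ among those tested. Every constant $M$ explains this curve, with prevalence odds $x/\{M(1-x)\}$. The absolute testing rates are in general as rough as the epidemic, as in Theorem 3.1(a).

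Reporting two demographic groups separately can remove this obstacle. Let the groups have prevalences $g=(g_1,g_2)\in[\eta,1-\eta]^2$. Let $f_{iy}$ be the relative testing rate for group $i$ and infection status $y$, with group size absorbed. The groups compete for a fixed volume $N$, so that

$$\lambda_{i1}=f_{i1}g_i/Z,\qquad\lambda_{i0}=f_{i0}(1-g_i)/Z,$$

where $Z(t)$ makes the four intensities sum to one.

**Corollary 5.1.** *Suppose $g$ is $\alpha$-rough in $\mathbb R^2$, $f_{iy}\ge1/L$ and $\|f_{iy}\|_\beta\le L$, with $\beta>\alpha$. Then $g(0)$ can be estimated from case counts alone with root mean square error $O(N^{-r}+N^{-\alpha/(2\alpha+1)})$.*

### 5.2 Random-walk prevalence

Brownian paths do not satisfy the uniform condition (2.2). However, Lemma 4.1 needs only averages over cells.

**Corollary 5.2.** *Let $d=1$ and $p_1=\operatorname{expit}(B)$, where $B$ is a standard Brownian motion started at time $-1$. Let $f_0,f_1$ satisfy the bounds of Section 2.3 with $\beta>1/2$; they may depend on $B$. Then $\tau_0$ can be estimated from case counts alone with error $O_P(N^{-r}+N^{-1/4})$, where $r$ is evaluated at $\alpha=1/2$.*

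Both corollaries are upper bounds. See Appendix D for their proofs.

## 6. Discussion

**The value of auxiliary information.** The smoothness that allows surveys to be pooled over time also constrains the case counts. When $\beta>\alpha$, this constraint reveals the selection mechanism at the same rate as a survey of size $N^{r(2+1/\beta)}$. Combining the two sources does not improve on the order attained by the better one.

**Reliance on smoothness.** Appendix C.2 exhibits smooth and rough testing rates that give identical case-count distributions and different prevalences. Case counts therefore cannot certify that $\beta>\alpha$. Random samples remain the way to protect against failure of this assumption.

**Practical implementation.** We have not analyzed real data. Our constants deteriorate as prevalence approaches zero. Adaptation to unknown $(\alpha,\beta)$ and the treatment of unknown test error rates are not addressed here.

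## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *J. Amer. Statist. Assoc.* 115.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Dempsey, W. (2023). Addressing selection bias and measurement error in COVID-19 case count data using auxiliary information. *Ann. Appl. Stat.* 17. arXiv:2005.10425.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

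Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Manski, C. F. and Molinari, F. (2021). Estimating the COVID-19 infection rate: anatomy of an inference problem. *J. Econometrics* 220.

Meng, X.-L. (2018). Statistical paradises and paradoxes in big data (I). *Ann. Appl. Stat.* 12.

Nicholson, G. et al. (2022). Improving local prevalence estimates of SARS-CoV-2 infections using a causal debiasing framework. *Nature Microbiology* 7.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

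Rogan, W. J. and Gladen, B. (1978). Estimating prevalence from the results of a screening test. *Amer. J. Epidemiol.* 107.

Stoye, J. (2022). Bounding infection prevalence by bounding selectivity and accuracy of tests: with application to early COVID-19. *Econom. J.* 25.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Udevitz, M. S. and Pollock, K. H. (1995). Using effort information with change-in-ratio data for population estimation. *Biometrics* 51.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* 24.

## Appendix A. Notation glossary

| Symbol | Meaning |
|---|---|
| $N,\ n$ | Volumes of self-selected and random testing |
| $p_k,\ f_k,\ \lambda_k$ | Share, testing rate and test intensity of stratum $k$ |
| $\alpha,\ m$ | Roughness of the shares, and $\lfloor\alpha\rfloor$ |
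| $\beta,\ \ell$ | Smoothness of the testing rates, and $\lceil\beta\rceil-1$ |
| $h,\ \delta$ | Window length and cell length |
| $H^2(P,P')$ | Squared Hellinger distance, $\int(\sqrt{dP}-\sqrt{dP'})^2$ |

We use the standard facts that $\|uv\|_\gamma\le C\|u\|_\gamma\|v\|_\gamma$, that $\|u\|_{\gamma'}\le C\|u\|_\gamma$ for $\gamma'\le\gamma$, and that composition with a fixed smooth map preserves bounded Hölder norms.

## Appendix B. Upper bound derivations

### B.1 Perturbed linear systems

Suppose $G\succeq c\,\mathrm{Id}$, $|\theta|\le C$ and $|V-G\theta|\le C\varepsilon$. Suppose also that $E\|\hat G-G\|^2+E|\hat V-V|^2\le C\varepsilon^2$. Then $\hat\theta=\hat G^{-1}\hat V$ satisfies

$$E\min(1,|\hat\theta-\theta|^2)\le C'\varepsilon^2. \tag{B.1}$$

Indeed, on the event $\|\hat G-G\|\le c/2$,

$$|\hat\theta-\theta|\le\frac2c\big(|\hat V-V|+|V-G\theta|+\|\hat G-G\|\,|\theta|\big).$$

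The complementary event has probability $O(\varepsilon^2)$ by Markov's inequality.

### B.2 Proof of Lemma 4.1

*Bias.* On $I_j$, choose a vector polynomial $P_j$ of degree at most $\ell$ whose coordinates are within $\omega_j$ of those of $\lambda$. It is bounded on $I_j$ because $\omega_j\le C_0$. The filters annihilate $U(t/h)\otimes P_j$, so $|z_{jq}|\le C\omega_j$.

Let $\rho$ be $b$ minus its degree-$\ell$ Taylor polynomial at $0$. Then $|\rho|\le Ch^\beta$ on $[-h,0]$, and

$$y_{jq}-z_{jq}^\top\theta=\langle\rho^\top\lambda-a\rangle_{jq}.$$

Let $\rho_j$ be the degree-$\ell$ Taylor polynomial of $\rho$ at $t_j$. Then $|\rho-\rho_j|\le C\delta^\beta$ on $I_j$. Write

$$\rho^\top\lambda=\rho_j^\top P_j+(\rho-\rho_j)^\top P_j+\rho^\top(\lambda-P_j).$$

The first term is annihilated, and $|\langle a\rangle_{jq}|\le C\delta^\beta$. Hence

$$|y_{jq}-z_{jq}^\top\theta|\le C(\delta^\beta+h^\beta\omega_j).$$

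By (4.3) and Cauchy–Schwarz,

$$|V-G\theta|\le\frac C{J\delta^{2\alpha}}\sum_j\omega_j(\delta^\beta+h^\beta\omega_j)\le C(\delta^{\beta-\alpha}+h^\beta)\le C\varepsilon .$$

We also obtain $|y_{jq}|\le C(\omega_j+\delta^\beta)$.

*Variance.* Independence of the halves makes $\hat G$ and $\hat V$ unbiased. By (2.1), each coordinate of $\hat z_{jq}$ and $\hat y_{jq}$ has variance at most $\sigma^2=C/(N\delta)$. For independent $X,X'$ with variances at most $\sigma^2$,

$$\operatorname{Var}(XX')\le\sigma^2\{(EX)^2+(EX')^2\}+\sigma^4 .$$

Different cells are independent, and the number of filters is fixed. With $s=N\delta^{2\alpha+1}$, it follows that

$$E\|\hat G-G\|^2+E|\hat V-V|^2\le\frac C{J^2\delta^{4\alpha}}\sum_j\{\sigma^2(\omega_j^2+\delta^{2\beta})+\sigma^4\}\le\frac CJ\Big(\frac1s+\frac1{s^2}\Big).$$

By (3.2), this is $O(\varepsilon^2)$. Now apply (B.1). ∎

### B.3 Proof of Lemma 4.2

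Let $T_j$ be the degree-$m$ Taylor polynomial of $g$ at $t_j$, and put $R_j=g-T_j$. On $I_j$ we have $|R_j|\le C\delta^\alpha$.

For small $\delta$, the function $\Phi(f,T_j)$ has bounded $\beta$-Hölder norm on $I_j$. It is therefore within $C\delta^\beta$ of a polynomial $P_j$ of degree at most $\ell$. The functions $f$, $g$ and $T_j$ vary by $O(\delta^{\min(\alpha,1)})$ on $I_j$. The mean value formula thus gives

$$\lambda=P_j+D_jR_j+o(\delta^\alpha)\ \text{ on }I_j,\qquad D_j=\partial_g\Phi(f(t_j),g(t_j)), \tag{B.2}$$

uniformly in $j$, $f$ and $g$. Both $D_j$ and $D_j^{-1}$ are bounded. This proves the first part of (4.3).

Put $\zeta_{jq}=\delta^{-\alpha}\langle R_j\rangle_{jq}$ and $U_j=U(t_j/h)$. Since $U(t/h)=U_j+O(1/J)$ on $I_j$,

$$z_{jq}=\delta^\alpha\{U_j\otimes D_j\zeta_{jq}+o(1)\}. \tag{B.3}$$

Let $\mathcal K$ be the closure in $C[0,1]$ of all functions $x\mapsto\delta^{-\alpha}e^\top R_j(t_j+\delta x)$. Here we range over all $\alpha$-rough $g$, all cells of any length, and all unit vectors $e$. These functions have bounded $\alpha$-Hölder norms, so $\mathcal K$ is compact.

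Every $R\in\mathcal K$ satisfies $\operatorname{osc}_m(R;I)\ge\kappa|I|^\alpha$ for all $I\subset[0,1]$. A polynomial has $\operatorname{osc}_m=O(|I|^{m+1})$, so $\mathcal K$ contains no polynomial. Hence the open sets $\{R:\int R\psi_q\ne0\}$, for $q>2\ell$, cover $\mathcal K$.

Choose $Q$ from a finite subcover. The continuous function $R\mapsto\sum_{2\ell<q\le Q}(\int R\psi_q)^2$ then has a positive minimum on $\mathcal K$. Thus $\sum_q\zeta_{jq}\zeta_{jq}^\top\succeq c\,\mathrm{Id}$ for every $j$. By (B.3),

$$G\succeq c'\Big(\frac1J\sum_jU_jU_j^\top\Big)\otimes\mathrm{Id}-o(1)\,\mathrm{Id}.$$

The Riemann sum converges to the positive definite matrix $\int_{-1}^0UU^\top$. ∎

### B.4 Proof of Lemma 4.3

Here take $h=n^{-1/(2\beta+1)}$ and

$$G=\frac1h\int_{-h}^0U(t/h)U(t/h)^\top\lambda_k\,dt,\qquad V=\frac1h\int_{-h}^0U(t/h)p_k\,dt .$$

Since $\lambda_k\ge\eta/L$, we have $G\succeq c\,\mathrm{Id}$. For $\theta=(h^iw_k^{(i)}(0)/i!)_{i\le\ell}$, Taylor's theorem gives $|V-G\theta|\le Ch^\beta$.

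Estimate $G$ from the case counts and $V$ from the random sample. By (2.1), their variances are $O(1/(nh))=O(h^{2\beta})$. Apply (B.1), and clip $\hat\theta_\nu/h^\nu$ to the known bounded range of $w_k^{(\nu)}(0)$. The squared error is at most $Ch^{-2\nu}\min(1,|\hat\theta-\theta|^2)$, whose mean is $O(h^{2(\beta-\nu)})$. ∎

### B.5 Upper bounds in Theorem 3.1

Choose a polynomial $K$ on $[-1,0]$ with $\int K(x)x^i\,dx=\mathbf 1\{i=\nu\}$ for $0\le i\le m$. Suppose $\|\lambda_k\|_\alpha\le C$, and apply (2.1) to $u(t)=h_0^{-1-\nu}K(t/h_0)$ on $[-h_0,0]$. This estimates $\lambda_k^{(\nu)}(0)$ with bias $O(h_0^{\alpha-\nu})$ and variance $O(N^{-1}h_0^{-2\nu-1})$. Taking $h_0=N^{-1/(2\alpha+1)}$ gives error $O(N^{-(\alpha-\nu)/(2\alpha+1)})$.

For (a), apply this estimator to the random sample when $n\ge1$, clip to the known ranges, and substitute into $\tau_\nu$. For $n<1$, any constant estimator suffices.

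For (b), we have $\|\lambda_k\|_\alpha\le C$, so the kernel estimator applies to the case counts. Lemmas 4.1 and 4.2, with clipping as in B.4, estimate $b^{(\nu)}(0)$ with error $O(\varepsilon/h^\nu)=O(N^{-r(1-\nu/\beta)})$.

By (4.1), $\tau_\nu$ is a function of the derivatives of $(b,\lambda_0,\lambda)$ at $0$ up to order $\nu$. These lie in a known compact box on which each $b_k$ and $\lambda_k$ is bounded away from zero. The function is Lipschitz on that box. Substituting clipped estimates gives the bound involving $N^{-r}$.

The bound involving $n^{-\beta/(2\beta+1)}$ follows in the same way from Lemma 4.3 and $\bar Y=\sum_{k\in S}w_k\lambda_k$. Use whichever estimator has the smaller bound. ∎

## Appendix C. Lower bound derivations

Misclassification is a known randomization of the data, so we may assume perfect tests.

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose the target is constant under each of two priors on $\Theta$, and the two values differ by $\Delta$. If the marginal data laws have $H\le1/2$, the minimax root mean square error is at least $\Delta/4$.

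Recall also that $H^2$ is jointly convex and is subadditive over products. For Poisson processes with intensities $\mu$ and $\mu'$,

$$H^2\le\int(\sqrt\mu-\sqrt{\mu'})^2. \tag{C.1}$$

Below, $c$ is a sufficiently small fixed constant, and the constants $C$ do not depend on it.

### C.1 A family of rough curves

Let $\varphi=(\varphi_1,\dots,\varphi_d)$ have nonzero $C^\infty$ coordinates with disjoint compact supports in $(0,1)$. Put $\pi=1/(d+1)$. For an integer $\Lambda\ge2$ and signs $\xi_{ij}\in\{-1,1\}$, define

$$W_i(t)=\Lambda^{-i\alpha}\sum_{j\in\mathbb Z}\xi_{ij}\varphi(\Lambda^it-j),\qquad x=\pi\mathbf 1+c_0\sum_{i\ge0}W_i,\qquad x_0=1-\sum_{k\ge1}x_k .$$

**Lemma C.1.** *There are $\Lambda$ and positive constants $c_0,c_1,\kappa_0$, depending only on $(\alpha,d)$, with the following property. For every choice of signs, each $p$ with $\|p-x\|_\alpha\le c_1$ satisfies (2.2) with $L=2$ and $\kappa=\kappa_0$, and has $p_k\ge\pi/2$ for $k=0,\dots,d$. Moreover $x_k(0)=\pi$, and $x_k'(0)=0$ if $\alpha>1$.*

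*Proof.* We have $\|W_i^{(l)}\|_\infty\le C_l\Lambda^{i(l-\alpha)}$, with $C_l$ independent of $\Lambda$. Thus $W=\sum_iW_i$ can be differentiated termwise $m$ times. Since $m<\alpha<m+1$,

$$|W^{(m)}(t)-W^{(m)}(t')|\le C\sum_i\Lambda^{i(m-\alpha)}\min(1,\Lambda^i|t-t'|)\le C_\Lambda|t-t'|^{\alpha-m}.$$

Each $W_i$ vanishes near $0$, which proves the last assertion.

Let $e_0=\min_{|e|=1}\operatorname{osc}_m(e^\top\varphi;[0,1])$. This is positive because no $e^\top\varphi$ is a polynomial. On a cell $I'=[j\Lambda^{-i},(j+1)\Lambda^{-i}]$, approximate the coarser levels by Taylor polynomials and bound the finer levels uniformly. This gives

$$\operatorname{osc}_m(e^\top W;I')\ge\Lambda^{-i\alpha}\Big(e_0-C\sum_{l\ge1}\Lambda^{-l(m+1-\alpha)}-C\sum_{l\ge1}\Lambda^{-l\alpha}\Big),$$

with $C$ independent of $\Lambda$. Fix $\Lambda$ so that the bracket is at least $e_0/2$.

Every interval $I\subset[-1,1]$ contains such a cell of length at least $|I|/(2\Lambda)$. Hence

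$$\operatorname{osc}_m(e^\top W;I)\ge(e_0/2)(2\Lambda)^{-\alpha}|I|^\alpha.$$

Choose $c_0$ so that $\|x_k-\pi\|_\alpha\le\pi/4$ for all $k$ and all signs. Put $\kappa_0=c_0e_0(2\Lambda)^{-\alpha}/4$. Finally, $\operatorname{osc}_m(e^\top(p-x);I)\le C\|p-x\|_\alpha|I|^\alpha$, so a small $c_1$ suffices. ∎

Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi(0)=\chi'(0)=1$.

*The random-testing term.* Take all $f_k=1$ and $h=N^{-1/(2\alpha+1)}$. Compare $p=x$ with the curve obtained by moving mass $ch^\alpha\chi(t/h)$ from stratum $0$ to stratum $1$. Both lie in $\Theta$ by Lemma C.1. By (C.1),

$$H^2\le Cc^2(N+n)h^{2\alpha+1}\le Cc^2.$$

The targets differ by a constant multiple of $ch^{\alpha-\nu}$. This gives the first term in Theorem 3.1(b).

### C.2 Changing the selection mechanism, and part (a)

The null parameter is $p=x$ with all $f_k=1$. Given functions $v$ and $\bar x_1$, define an alternative by

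$$f_0=1+v\bar x_1,\qquad f_1=\frac{f_0}{1+v},\qquad f_k=f_0\ \ (k\ge2),\qquad p_k=\frac{x_k}{f_k}\ \ (k\ge1). \tag{C.2}$$

Direct substitution gives

$$\lambda_k=x_k\ \ (k\ge1),\qquad\lambda_0=x_0-v(x_1-\bar x_1),\qquad\bar Y=\frac{\sum_{k\in S}x_k+vx_1}{1+v\bar x_1}. \tag{C.3}$$

Suppose $|\bar x_1|\le1$ and

$$\|v\|_\gamma+\|v\bar x_1\|_\gamma\le Cc,\qquad\gamma=\max(\alpha,\beta). \tag{C.4}$$

Then $\|f_k-1\|_\beta\le Cc$ and $\|p-x\|_\alpha\le Cc$, so the alternative lies in $\Theta$. Also $|p_k-x_k|\le C|v|$ for every $k$.

Suppose further that $\bar x_1(0)=\pi$, and that $\bar x_1'(0)=0$ if $\alpha>1$. Put $F(u)=\pi(|S|+u)/(1+\pi u)$. The null has $\tau_0=F(0)$ and $\tau_1=0$. The alternative has

$$\tau_0=F(v(0)),\qquad\tau_1=(\log F)'(v(0))\,v'(0).$$

Since $F'(0)=\pi(1-|S|\pi)>0$,

$$|\tau_\nu^{\rm alt}-\tau_\nu^{\rm null}|\ge|v^{(\nu)}(0)|/C. \tag{C.5}$$

*Proof of the lower bound in (a).* Take $\bar x_1=x_1$, $h=(1+n)^{-1/(2\alpha+1)}$ and $v=ch^\alpha\chi(t/h)$. Since $\beta\le\alpha$, condition (C.4) holds. By (C.3), the case counts have the same law under both parameters. The random sample contributes $H^2\le Cc^2nh^{2\alpha+1}\le Cc^2$. Le Cam's method and (C.5) give a lower bound of order $h^{\alpha-\nu}$. ∎

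### C.3 Symmetric Poisson mixtures

**Lemma C.2.** *Let $\mu$ be a finite measure. Let $\mathbb P_u$ be the equal mixture of the Poisson laws with intensities $(1+u)\mu$ and $(1-u)\mu$. Suppose $|u|,|u'|\le1/2$ and, in $L^2(\mu)$,*

$$\|u\|^2,\ \|u'\|^2\le s,\qquad\|u-u'\|^2\le\rho^2s .$$

*Then $H^2(\mathbb P_u,\mathbb P_{u'})\le C\rho^2\min(s,s^2)$ for a universal constant $C$.*

*Proof.* Convexity and (C.1) give the bound $C\rho^2s$. It remains to treat $s\le1$.

Take expectations under the Poisson law with intensity $\mu$, and take products over its points. The likelihood ratio for intensity $(1+u)\mu$ is $\mathcal L_u=e^{-\int u\,d\mu}\prod(1+u)$. Thus $\mathbb P_u$ has density

$$\mathcal M_u=\tfrac12(\mathcal L_u+\mathcal L_{-u})\ge(\mathcal L_u\mathcal L_{-u})^{1/2}=\prod w^{-1},\qquad w=(1-u^2)^{-1/2}.$$

Consequently,

$$H^2\le E\frac{(\mathcal M_u-\mathcal M_{u'})^2}{\mathcal M_u}\le E\Big[(\mathcal M_u-\mathcal M_{u'})^2\prod w\Big]. \tag{C.6}$$

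Since $0\le w-1\le u^2\le1/4$, both $\int(w-1)\,d\mu$ and $\|w-1\|^2$ are at most $s$. The identity $E\prod z=\exp\int(z-1)\,d\mu$ gives, for bounded functions $a$ and $b$,

$$E\Big[\mathcal L_a\mathcal L_b\prod w\Big]=\exp\int\{(w-1)+a(w-1)+b(w-1)+abw\}\,d\mu .$$

Let $\Gamma(X_1,X_2,X_3)$ be the average of $\exp(\sigma X_1+\sigma'X_2+\sigma\sigma'X_3)$ over $\sigma,\sigma'\in\{-1,1\}$. For $y,z\in[0,1]$, put $u_y=u+y(u'-u)$ and

$$k(y,z)=\Gamma\Big(\int u_y(w-1)\,d\mu,\ \int u_z(w-1)\,d\mu,\ \int u_yu_zw\,d\mu\Big).$$

The right side of (C.6) equals

$$e^{\int(w-1)d\mu}\{k(1,1)-k(1,0)-k(0,1)+k(0,0)\}=e^{\int(w-1)d\mu}\int_0^1\!\!\int_0^1\partial_y\partial_zk\,dy\,dz .$$

By Cauchy–Schwarz, the three arguments of $\Gamma$ are $O(s)$, and their first derivatives in $y$ and $z$ are $O(\rho s)$. Only the third has a nonzero mixed derivative, which is $O(\rho^2s)$.

The second derivatives of $\Gamma$ are bounded on this range. Also $\nabla\Gamma(0)=0$, so $\nabla\Gamma=O(s)$. The chain rule gives

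$$|\partial_y\partial_zk|\le C\{(\rho s)^2+s\cdot\rho^2s\}\le C\rho^2s^2. \qquad ∎$$

### C.4 The second term in part (b)

Set

$$\varepsilon=\min\{N^{-r},n^{-\beta/(2\beta+1)}\},\qquad h=\varepsilon^{1/\beta},\qquad v=c\varepsilon\chi(t/h).$$

Choose $\delta=\Lambda^{-i_0}$ in $[\varepsilon^{1/(\beta-\alpha)},\Lambda\varepsilon^{1/(\beta-\alpha)})$. For large $N$, we have $\delta\le h$.

*The priors.* Set all signs at levels $i<i_0$ equal to $+1$. Let

$$\bar x=\pi\mathbf 1+c_0\sum_{i<i_0}W_i,\qquad\bar x_0=1-\sum_{k\ge1}\bar x_k.$$

For each cell $[j\delta,(j+1)\delta)$, draw an independent uniform sign $\sigma_j$. Give that sign to every bump of level at least $i_0$ inside the cell. On this cell,

$$x_k=\bar x_k+\sigma_j\Delta_{jk},\qquad|\Delta_{jk}|\le C\delta^\alpha\qquad(k=0,\dots,d),$$

where the functions $\Delta_{jk}$ are nonrandom. The first prior uses the null parameter with this random $x$. The second uses (C.2).

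*Membership in $\Theta$.* Suppose $\|u^{(l)}\|_\infty\le a\varrho^{-l}$ for $l\le\ell+1$, where $\varrho\le1$. Considering $|t-t'|\le\varrho$ and $|t-t'|>\varrho$ separately shows that $\|u\|_\beta\le3a\varrho^{-\beta}$.

Apply this to $v$ with $\varrho=h$, and to $vW_i$ with $\varrho=\min(h,\Lambda^{-i})$. We obtain

$$\|v\|_\beta+\|v\bar x_1\|_\beta\le Cc\varepsilon\Big\{h^{-\beta}+\sum_{i<i_0}\Lambda^{-i\alpha}(h^{-\beta}+\Lambda^{i\beta})\Big\}\le Cc\varepsilon(h^{-\beta}+\delta^{\alpha-\beta})\le Cc .$$

Thus (C.4) holds, and both priors are supported on $\Theta$. Since $\bar x_1=\pi$ near $0$, the targets do not depend on the signs. By (C.5), they differ between the priors by at least $c\varepsilon^{1-\nu/\beta}/C$.

*Distance between the data laws.* Let $\mathbb Q_0$ and $\mathbb Q_1$ be the marginal laws under the two priors. Define an intermediate law $\mathbb Q_*$ by drawing the signs once, then using the alternative case-count intensities and the null survey intensities. Each of the three laws is a product over cells.

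On cell $j$, let $\mu$ have density $N\bar x_k$ for case counts in stratum $k$, and $n\bar x_k$ for the survey. Under $\mathbb Q_0$, the cell has law $\mathbb P_u$ with $u=\Delta_{jk}/\bar x_k$ in both streams.

By (C.3), under $\mathbb Q_*$ the cell has law $\mathbb P_{u'}$. Here $u'=u$ except for case counts in stratum $0$, where

$$u'=(\Delta_{j0}-v\Delta_{j1})/\bar x_0 .$$

For large $N$, we have $\bar x_k\ge\pi/2$ and $|u|,|u'|\le1/2$. Put $s=N\delta^{2\alpha+1}$. Since $n\le N$,

$$\|u\|^2,\ \|u'\|^2\le Cs,\qquad\|u-u'\|^2\le Cc^2\varepsilon^2s .$$

The two laws differ only on the at most $4h/\delta$ cells meeting $[-h,h]$. Lemma C.2, equation (3.2) and $\varepsilon\le N^{-r}$ give

$$H^2(\mathbb Q_0,\mathbb Q_*)\le Cc^2\,\frac h\delta\,\varepsilon^2\min(s,s^2)\le Cc^2 .$$

Given the signs, $\mathbb Q_*$ and $\mathbb Q_1$ differ only in the survey. Convexity, (C.1) and $|p_k-x_k|\le C|v|$ give

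$$H^2(\mathbb Q_*,\mathbb Q_1)\le Cn\int v^2\le Cc^2n\varepsilon^{2+1/\beta}\le Cc^2 .$$

For small $c$, the triangle inequality yields $H(\mathbb Q_0,\mathbb Q_1)\le1/2$. Le Cam's method gives a lower bound of order $\varepsilon^{1-\nu/\beta}$. Together with the random-testing term in C.1, this completes the proof of Theorem 3.1. ∎

## Appendix D. Derivations for Section 5

### D.1 Proof of Corollary 5.1

Put $w_{iy}=f_{iy}^{-1}/(f_{10}^{-1}+f_{20}^{-1})$, so that $w_{10}+w_{20}=1$. The shares within each group sum to one, hence

$$w_{10}\lambda_{10}+w_{11}\lambda_{11}=w_{20}\lambda_{20}+w_{21}\lambda_{21}.$$

Eliminating $\lambda_{20}=1-\lambda_{10}-\lambda_{11}-\lambda_{21}$ gives

$$\lambda_{10}=w_{20}-(w_{11}+w_{20})\lambda_{11}-(w_{20}-w_{21})\lambda_{21}. \tag{D.1}$$

This has the form $a-b^\top\lambda$, with $\lambda=(\lambda_{11},\lambda_{21})$ and with $a,b$ of bounded $\beta$-Hölder norm. Moreover,

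$$g_i=\frac{w_{i1}\lambda_{i1}}{w_{10}\lambda_{10}+w_{11}\lambda_{11}}. \tag{D.2}$$

For fixed $f$, equations (D.1) and (D.2) give a smooth left inverse of $g\mapsto\lambda$. The Jacobian of this map is therefore invertible. Lemmas 4.2 and 4.1 apply and estimate $b(0)$ with error $O(N^{-r})$.

All four intensities have bounded $\alpha$-Hölder norm. By B.5, their values at $0$ are estimated with error $O(N^{-\alpha/(2\alpha+1)})$. We then recover $a(0)=\lambda_{10}(0)+b(0)^\top\lambda(0)$, and the weights $w_{iy}(0)$ are affine functions of $(a(0),b(0))$. Clip all estimates to their known ranges and substitute into (D.2), which is Lipschitz there. ∎

### D.2 Proof of Corollary 5.2

Use (4.2) with $\alpha=1/2$ and the single filter $q=2\ell+1$. Put $R_j=B-B(t_j)$ on $I_j$. The processes $\delta^{-1/2}R_j(t_j+\delta\,\cdot)$ are independent standard Brownian motions. In particular,

$$\max_j\sup_{I_j}|R_j|=O_P\big(\sqrt{\delta\log(1/\delta)}\big).$$

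A Taylor expansion of $\operatorname{expit}$ gives (B.2), with $D_j=f_1(t_j)\operatorname{expit}'(B(t_j))$ and a uniform remainder $o_P(\delta^{1/2})$. Since $J$ grows as a power of $N$, (B.3) also holds with a uniform remainder $o_P(1)$.

The law of large numbers gives the first part of (4.3) with probability tending to one. The variables $\zeta_{jq}$ are independent centered Gaussians with a common positive variance. By Chebyshev's inequality, $J^{-1}\sum_j\zeta_{jq}^2U_jU_j^\top$ converges in probability to a positive definite matrix.

On the event $\sup|B|\le K$, the $D_j$ are bounded away from zero. So (4.3) holds on this event, with $C_0$ depending on $K$, outside a set of probability $o(1)$. Apply Lemma 4.1 conditionally on $(B,f)$, and then let $K$ grow. This estimates $b(0)$ with error $O_P(N^{-r})$.

Averaging over $[-N^{-1/2},0]$ estimates each $\lambda_k(0)$ with error $O_P(N^{-1/4})$, by Brownian scaling and (2.1). Substitution into (4.1), without clipping, completes the proof. ∎
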